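# Residual error and factorial multistability of identical spiking neurons under weak synaptic coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Sepulchre showed that three-time-scale neurons with weak excitatory synapses contract to one rhythm in the singular limit $\epsilon=0$, and stated that a unique attracting limit cycle persists for small $\epsilon>0$. We determine how much of this contraction survives for identical neurons. We assume smooth data, nondegenerate knees, a monotone recovery rate, weak coupling $g$ and strong compression. On any fixed strongly connected graph with equal total inputs, small differences between the recovery variables decay to order $\epsilon^{1-q}/\sqrt g$, where $\epsilon^q$ is the time scale of a spike. On a ball of initial states whose radius is independent of $\epsilon$, they decay no further. The complete graph on $N$ neurons has at least $(N-1)!$ stable limit cycles of synchronous spiking. This disproves the uniqueness statement for every $N\ge3$.

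**Keywords:** synchronization, fast threshold modulation, singular perturbation, lower bounds, multistability

## 1 Introduction

Fast threshold modulation explains how excitatory synapses synchronize relaxation oscillators in a few cycles (Somers & Kopell, 1993). One neuron jumps, the others follow at once, and their time differences shrink by a compression ratio $c$. Lee and Sepulchre (2022) extended this mechanism to weakly coupled networks of spiking neurons. In their model, jumps take time $\epsilon$, spikes take time $\epsilon^q$ with $0<q<1$, and recovery takes time $1$. They establish contraction at $\epsilon=0$. Their Theorem 4 then asserts that, for small $\epsilon>0$, synchronously spiking trajectories converge to a unique, almost semi-globally stable limit cycle.

This paper asks how far the contraction extends when $\epsilon>0$. For identical neurons satisfying the assumptions of Section 3, with the graph fixed and $g$ and $\epsilon$ small, we prove the following.

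1. If $c$ is small, the contraction continues down to errors of order $\epsilon^{1-q}/\sqrt g$. On a ball of initial states of fixed radius, it stops there. The constants do not depend on the subthreshold time constant, so tuning it for more compression does not help (Theorem 3).
2. On the complete graph with $c<1/2$, the neurons can take turns in starting the spike. Each of the $(N-1)!$ cyclic orders gives a stable limit cycle. These cycles survive differences of order $\epsilon^{1-q}$ between the neurons' clock rates (Theorem 4).
3. For each $N\ge3$, this happens in networks that satisfy every hypothesis of Theorem 4 of Lee and Sepulchre, which is therefore false as stated (Corollary 1).

Their results at $\epsilon=0$ are not contradicted, and spike times on our cycles still agree up to $O(\epsilon)$. The step that fails is the passage to $\epsilon>0$. Continuous dependence makes the return map uniformly close to a contraction, but need not make it a contraction where several neurons tie for the lead.

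The closest earlier work is that of Bose, Kopell and Terman (2000), who found stable almost-synchronous solutions in a pair of mutually excitatory neurons. The idea that the interior of the jumps decides the fate of nearly synchronous neurons goes back to them. Loss of exact synchrony under excitation is also known in phase and spike-response models (Hansel, Mato, & Meunier, 1995; Chow, 1998). Alternating leaders occur in other two-cell models (Oh & Matveev, 2009; Eydam, Franović, & Wolfrum, 2019), and the count $(N-1)!$ is familiar from splay states (Wiesenfeld & Hadley, 1989). To our knowledge, the sharp error on general graphs is new, as is the splitting of one contracting synchronous state into $(N-1)!$ attractors.

Section 2 describes the mechanism and Section 3 the model. Sections 4 and 5 construct and analyze a reduced map. Section 6 proves the main theorems, Section 7 gives the counterexample, and Section 8 concludes. The singular perturbation estimates are proved in the appendices.

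*Notation:* We write $\|w\|=\max_i w_i-\min_i w_i$. This is a norm on $\mathbb R^N/\mathbb R\mathbf 1$, and vectors of leads and lags are taken in this quotient. The $j$th unit vector is $\mathbf e_j$. Throughout, $\mu:=\epsilon^{1-q}$.

## 2 A motivating example

This section is informal. Consider two identical neurons approaching the left knee, separated by a time that is small but much larger than $\epsilon$.

The leader jumps first. The synapse pushes the follower through a bottleneck of width $g$, which takes a time of order $\epsilon/\sqrt g$. During this delay the leader's recovery variable already grows at the rate $\epsilon^{-q}$. The leader thus gains a head start of order $\mu/\sqrt g$, *however small its original lead was*.

If the head start dominates, the leader also jumps down first. This cuts the follower's spike short. The follower lands with a smaller recovery variable and leads the next spike.

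In suitable units, the size $u$ of the lead therefore obeys
$$u\mapsto c\,\Psi(a-u),$$
with the roles exchanged at each spike. Here $a$ is of order $g^{-1/2}$, and $\Psi$ measures how much a lagging spike is shortened. The singular limit sees only $u\mapsto cu$. With $N$ neurons, each leader is sent to the back of a queue, and any order of the queue is preserved.

## 3 Model assumptions

### 3.1 Neurons and synapses

For $N\ge2$ we consider the network of Lee and Sepulchre with identical neurons:
$$
\tau_\epsilon(v_i)\dot x_i=-x_i+x_\infty(v_i),\qquad
\epsilon\dot v_i=f^{G_i}(x_i,v_i),\qquad
G_i=g\sum_j\alpha_{ij}S(v_j),\tag{1}
$$
where $f^m(x,v):=f(x,v)+(\overline E-v)m$. All functions are smooth on an open rectangle in which $v<\overline E$.

**Assumption 1 (Phase portrait).** For $m\in[0,M]$ we have $f^m=B^m(x,v)\,(x^m(v)-x)$, with $B^m>0$ and $x^m$ smooth in all arguments. The function $x^m$ has exactly two critical points, both nondegenerate. They are a minimum, the left knee $(\underline x(m),\underline v(m))$, and a maximum, the right knee $(\overline x(m),\overline v(m))$, with $\underline v(m)<\overline v(m)$. The rectangle contains the lower branch up to $x=\overline x(M)$ and the upper branch down to $x=\underline x(0)$. The function $x_\infty$ is nondecreasing, and $x_\infty(\underline v(0))<\underline x(0)$. □

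Since $\partial_mf^m>0$, both knees move to the right as $m$ increases.

**Assumption 2 (Localized synapse).** The function $S$ is nondecreasing, equals $0$ for $v\le\theta$, and equals $1$ for $v\ge E$, where $\max_m\underline v(m)<\theta<E<\min_m\overline v(m)$. □

**Assumption 3 (Three time scales).** For some $q\in(0,1)$, $\epsilon^q/\tau_\epsilon\to\bar\lambda$ in $C^2$, where $\bar\lambda=0$ for $v\le E$ and $\bar\lambda>0$ for $v>E$. On compact subsets of $\{v<E\}$, $\tau_\epsilon\to\bar\tau>0$ in $C^2$. □

**Assumption 4 (Monotone recovery rate).** The function $\bar\lambda$ is nondecreasing, and $x_\infty(E)>\overline x(M)$. □

**Assumption 5 (Graph).** We have $0<g\le M$, $\alpha_{ij}\ge0$, $\alpha_{ii}=0$ and $\sum_j\alpha_{ij}=1$. The graph with an edge $j\to i$ whenever $\alpha_{ij}>0$ is strongly connected. □

These assumptions hold throughout. The equal row sums make exact synchrony a solution. Lee and Sepulchre do not require Assumption 4, but the model they simulate in their Section 7 satisfies it. The *complete graph* has $\alpha_{ij}=1/(N-1)$ for $i\ne j$.

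A constant is *structural* if it depends only on $f,\overline E,M,x_\infty,\bar\lambda,S$, the thresholds and $(\alpha_{ij})$. In particular, it is independent of $g$, $\bar\tau$ and $\epsilon$. The letters $C,\kappa$ denote positive structural constants that may change between lines, and $\asymp$ hides such constants. We take $g<g^*$, where $g^*\le1$ is structural and is decreased finitely many times. The symbols $O(\cdot)$ and $o(1)$ may depend on the whole model, but are uniform in the initial state.

### 3.2 Compression and error

Define the recovery speeds
$$
h_\epsilon=\frac{x-x_\infty(v)}{\tau_\epsilon(v)},\qquad 
p_\epsilon=\epsilon^q\,\frac{x_\infty(v)-x}{\tau_\epsilon(v)},
$$
with limits $h$ (for $v<E$) and $p$. By Assumption 4, for $x\le\overline x(M)$ the function $p(x,\cdot)$ is nondecreasing, zero for $v\le E$, and positive for $v>E$.

Put $(\underline x,\underline v)=(\underline x(0),\underline v(0))$ and $(\overline x,\overline v)=(\overline x(g),\overline v(g))$. The singular synchronous orbit has the corners
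$$
P_1=(\underline x,\underline v),\quad P_2=(\underline x,v^{\rm up}),\quad P_3=(\overline x,\overline v),\quad P_4=(\overline x,v^{\rm lo}).
$$
Here $P_2$ is on the upper branch for input $g$, and $P_4$ is on the lower branch for input $0$. With $h_1=h(P_1)$, $H_2=p(P_2)$, $H_3=p(P_3)$ and $h_4=h(P_4)$, the compression ratio is
$$c=\frac{h_1H_3}{H_2h_4}.$$
The same formula with $h_\epsilon,p_\epsilon$ defines $c_\epsilon$, and $c_\epsilon\to c$.

A *synchronous spike* is an event in which all voltages cross $E$ upward within a time $O(\epsilon)$. It ends when all voltages are again at most $\theta$. Its *error* is $e=\max_ix_i-\min_ix_i$ at that moment. We write $e_n$ for the error of the $n$th spike.

Finally, fix $\theta_-\in(\underline v,\theta)$ with $x_\infty(\theta_-)<\underline x$, and fix $\theta_+\in(E,\min_m\overline v(m))$.

## 4 Reduced model

In the time $s=t/\epsilon$, the jumps follow the layer equation
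$$V_i'=f^{G_i}(x,V_i),\qquad G_i=g\sum_j\alpha_{ij}S(V_j),\tag{2}$$
with $x=\underline x$ for the upward jump and $x=\overline x$ for the downward jump. This system is cooperative, so its flow preserves the componentwise order (Kamke's theorem; see Smith, 1995).

Upward jumps start in $\mathcal B=\{b\in[\underline v,\theta_-]^N:\max_ib_i=\theta_-\}$. Downward jumps start in $\{b\in[\theta_+,\overline v]^N:\min_ib_i=\theta_+\}$.

**Lemma 1 (Duration of a jump).** There is $s_g\le Cg^{-1/2}$ such that, for $s\ge s_g$, every upward jump satisfies $|V_i(s)-v^{\rm up}|\le Ce^{-\kappa(s-s_g)}$. Every downward jump satisfies the same bound with $v^{\rm lo}$. □

**Proof.** Since the knees are nondegenerate, for $0\le m\le g$ we have
$$
\begin{aligned}
f^m(\underline x,v)&\asymp (v-\underline v)^2+m &&\text{on }[\underline v,\theta_+],\\
-f^m(\overline x,v)&\asymp(\overline v-v)^2+g-m&&\text{on }[\theta,\overline v].
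\end{aligned}\tag{3}
$$
In an upward jump, a neuron starting at $\theta_-$ passes $\theta_+$ within time $C$, and no neuron returns below $\theta_+$. A neuron with a presynaptic neighbor above $\theta_+$ has input at least $\kappa g$. By (3), it passes $\theta_+$ within a further time $Cg^{-1/2}$.

After at most $N-1$ such steps, all inputs equal $g$. Each voltage then converges to the simple zero $v^{\rm up}$ of $f^g(\underline x,\cdot)$. The downward jump is treated in the same way, using the second line of (3) and the level $\theta$. ∎

### 4.1 Upward jump: the head start

For the upward jump from $b\in\mathcal B$, define
$$A_i(b)=\int_0^\infty\Big[\frac{p(\underline x,V_i(s))}{H_2}-1\Big]ds .$$

**Lemma 2 (Head start).** We have $\|A(b)\|\le Cg^{-1/2}$. There is a structural $\kappa_0>0$ such that, with
$$\Gamma:=\kappa_0g^{-1/2},$$
we have $A_j(b)-A_i(b)\ge2\Gamma$ whenever $b_j=\theta_-$ and $b_i=\underline v$. □

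**Proof.** The integrand lies in $[-1,0]$, because $V_i\le v^{\rm up}$. Lemma 1 gives the first bound.

If $b_i=\underline v$, then (3) keeps $V_i$ below $E$ for a time at least $\kappa g^{-1/2}$. Hence $A_i\le-\kappa g^{-1/2}$.

If $b_j=\theta_-$, then $V_j$ stays above the solution with zero input. That solution converges exponentially to a level within $Cg$ of $v^{\rm up}$. Using this on $[0,s_g]$ and Lemma 1 afterwards gives $A_j\ge-C-Cgs_g\ge-C$. Decrease $g^*$ to finish. ∎

### 4.2 Downward jump: the shortened spike

Let $\gamma$ solve $\gamma'=f^g(\overline x,\gamma)$ with $\gamma(0)=\theta_+$. It decreases from $\gamma(-\infty)=\overline v$ and reaches $\theta$ at a time $\ell_0\le C$. We decrease $g^*$ so that $\Gamma\ge\max\{1,2N\ell_0\}$.

Given lags $\ell\in\mathbb R^N$, let $V$ be the solution of (2) at $x=\overline x$ with $V_i(s)=\gamma(s-\ell_i)$ for $s\le\min\ell$. Put $\varphi=p(\overline x,\cdot)/H_3$ and
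$$\psi_i(\ell)=\int_{-\infty}^\infty\big[\varphi(\gamma(s-\ell_i))-\varphi(V_i(s))\big]ds .$$
This is the recovery that neuron $i$ loses because its input is withdrawn early. The integrand has compact support, locally uniformly in $\ell$. Thus $\psi$ is $C^1$, and $\psi(\ell+t\mathbf 1)=\psi(\ell)$.

**Lemma 3 (Shortening).**

1. $0\le\psi_i(\ell)\le\ell_i-\min\ell$.
2. $\|\psi(\ell)-\psi(\tilde\ell)\|\le2\|\ell-\tilde\ell\|$.
3. If $\|\ell\|\ge\Gamma$, then $\|\psi(\ell)\|\ge\kappa_1g^{-1/2}$, with $\kappa_1>0$ structural.
4. On the complete graph, if $\ell_i>\ell_j$ and $\ell_i>\min\ell+\ell_0$, then $\psi_i(\ell)>\psi_j(\ell)$. □

**Proof.** *Items 1 and 2.* Since $G_i\le g$, we have $V_i(s)\le\gamma(s-\ell_i)$, so $\psi_i\ge0$. The function $\varphi\circ\gamma$ decreases from $1$ to $0$, so
$$\Theta_i(\ell):=\ell_i-\psi_i(\ell)=\int_{-\infty}^\infty[\varphi(V_i(s))-\varphi(\gamma(s))]\,ds .$$
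By cooperativity, $\Theta$ preserves order. Also $\Theta(\ell+t\mathbf 1)=\Theta(\ell)+t\mathbf 1$. Finally $\Theta(0)=0$, because the synchronous solution agrees with $\gamma$ above $E$. Hence $\Theta_i(\ell)\ge\min\ell$, which proves item 1.

As in Crandall and Tartar (1980), the same properties place each $\Theta_i(\ell)-\Theta_i(\tilde\ell)$ between $\min(\ell-\tilde\ell)$ and $\max(\ell-\tilde\ell)$. So $\Theta$ is nonexpansive in $\|\cdot\|$, which proves item 2.

*Item 3.* A path from a smallest to a largest entry of $\ell$ contains an edge $j\to i$ with $\ell_i-\ell_j\ge\Gamma/N$. Put $L=\ell_i-\ell_j-\ell_0\ge\Gamma/(2N)$. From time $\ell_j+\ell_0$ on, we have $V_j\le\theta$, and hence $G_i\le g-g\alpha_{ij}$.

Compare $V_i$ with the solution that follows $\gamma(s-\ell_i)$ until that time and then receives the input $g-g\alpha_{ij}$. With $F=|f^g(\overline x,\cdot)|$, this gives
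$$
\psi_i\ge\int_{\theta_+}^{\gamma(-L)}\varphi(v)\Big[\frac1{F(v)}-\frac1{F(v)+g\alpha_{ij}(\overline E-v)}\Big]dv .
$$
By (3), $F(\gamma(-s))\le C/s^2$ for $s>0$. Substituting $v=\gamma(-s)$ yields
$$\psi_i\ge\kappa\int_0^L\min\{1,gs^2\}\,ds\ge\kappa_1g^{-1/2}.$$
Since $\min\psi=0$ by item 1, item 3 follows.

*Item 4.* Let $\Sigma(s)=\sum_lS(V_l(s))$. It is nonincreasing by (3). All voltages solve the same scalar equation
$$V'=f(\overline x,V)+\tfrac g{N-1}(\overline E-V)\big(\Sigma(s)-S(V)\big),$$
so they keep their order. Let $s_i(v)$ be the time at which $V_i=v$, for $v\in(E,\overline v)$. Then $s_i(v)>s_j(v)$.

Every neuron above $E$ receives the same nonincreasing input $G(s)=g(\Sigma(s)-1)/(N-1)$. Therefore
$$
\psi_i-\psi_j=\int_E^{\overline v}\varphi(v)\Big[\frac1{|f^{G(s_j(v))}(\overline x,v)|}-\frac1{|f^{G(s_i(v))}(\overline x,v)|}\Big]dv,
$$
and the integrand is nonnegative.

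Let $s_0\le\min\ell+\ell_0$ be the last time at which $G=g$. Then $V_i(s_0)=\gamma(s_0-\ell_i)>\theta_+$. For $v$ strictly between $\max\{E,V_j(s_0)\}$ and $V_i(s_0)$, we have $s_j(v)<s_0<s_i(v)$. There the integrand is positive. ∎

### 4.3 Return relation

Let $w$ be a vector of leads, so that the neuron with the largest $w_i$ spikes first. Let $\mathcal B(w)$ be the set of $b\in\mathcal B$ with $b_i=\underline v$ whenever $w_i<\max w$. The reduced model is
$$w^+=c\,\psi\big(w-A(b)\big),\qquad b\in\mathcal B(w).\tag{4}$$
If $w$ has a unique largest entry, then $\mathcal B(w)$ is a single point, and we write $w^+=R(w)$. Proposition 1 below derives (4) from (1).

## 5 Main result: reduced model

**Theorem 1 (Repulsion from synchrony).** If $g<g^*$ and $0<\|w\|\le\Gamma$, then every successor under (4) satisfies
$$c\,\kappa_1g^{-1/2}\le\|w^+\|\le c\,Cg^{-1/2}.\qquad\square$$

**Proof.** Each $b\in\mathcal B(w)$ has an entry $\theta_-$ and an entry $\underline v$. Lemma 2 gives $\Gamma\le\|w-A(b)\|\le Cg^{-1/2}$. Apply items 1 and 3 of Lemma 3. ∎

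On the complete graph, symmetry gives $A(b)=a\mathbf e_j$ modulo constants when $j$ is the unique leader. By Lemma 2, $a\ge2\Gamma$. Define
$$\mathcal C=\{w: w_1\ge\dots\ge w_N,\ \|w\|\le a/2\},\qquad\rho(w_1,\dots,w_N)=(w_2,\dots,w_N,w_1),$$
and $Q(w)=\rho\big(c\,\psi(w-a\mathbf e_1)\big)$. Then $Q=\rho R$ in the interior of $\mathcal C$. Relabeling after each spike is a standard device for integrate-and-fire networks (e.g., Mauroy & Sepulchre, 2008).

**Theorem 2 (Rotation of the leader).** On the complete graph, let $g<g^*$ and $c<1/2$. Then $Q$ is a contraction of $\mathcal C$ with constant $2c$. It maps the interior of $\mathcal C$ into itself, and its fixed point $w^*$ is interior. □

**Proof.** Let $w\in\mathcal C$ and $\ell=w-a\mathbf e_1$. Then
$$\ell_2\ge\dots\ge\ell_N\ge\ell_1+a/2>\ell_1+\ell_0,\qquad\|\ell\|\le a.$$
By symmetry and item 4 of Lemma 3,
$$\psi_2\ge\dots\ge\psi_N>\psi_1,$$
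and for $i\ge2$ we have $\psi_i>\psi_{i+1}$ whenever $w_i>w_{i+1}$. Item 1 gives $\|Q(w)\|\le ca<a/2$. This proves both invariance claims, and item 2 gives the contraction.

The last gap between consecutive entries of $Q(w)$ is always positive. Its $i$th gap is positive whenever the $(i+1)$th gap of $w$ is. By downward induction, all gaps of $w^*$ are positive. ∎

## 6 Main result: biophysical model

### 6.1 The return map for positive $\epsilon$

Fix a point $z^\circ=(x^\circ,v^\circ)$ on the uncoupled lower branch with $\underline x<x^\circ<\overline x(0)$. Let $U$ be a small closed box around it, with voltage interval $I$. Let $T_-(z)$ be the time an uncoupled neuron needs to reach $v=\theta_-$ from $z$. Define the leads by
$$w_i=-\frac{h_\epsilon(P_1)}{\mu\,p_\epsilon(P_2)}\,T_-(z_i),\qquad z_i=(x_i,v_i).\tag{5}$$
Modulo constants, $w$ does not change while all voltages are below $\theta_-$.

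By (F3) in Appendix A, $(x,v)\mapsto(T_-,v)$ is a diffeomorphism on $U$ that is bi-Lipschitz uniformly in $\epsilon$. Hence $(w,v)$ are coordinates on the transversal section
$$\Pi=\Big\{z\in U^N:\tfrac1N\textstyle\sum_iT_-(z_i)=T_-(z^\circ)\Big\}.$$

**Proposition 1 (Return map).** Let $g<g^*$. There are a structural constant $C_0$ and model-dependent constants $C_1,\delta>0$ with the following property. For small $\epsilon$, every trajectory starting in $U^N$ with $\mu\|w\|\le\delta$ makes one synchronous spike, with error $e$, and then meets $\Pi$ at a point $(w^+,v^+)$. Moreover:

**(a)** $\|w^+-c_\epsilon w\|\le cC_0\big(g^{-1/2}+\|w\|^{1/2}\big)+C_1\mu^{1/2}\|w\|^{3/2}$.

**(b)** Suppose that $\epsilon\to0$ along a sequence and that the initial leads converge to $w$. Then there is $b\in\mathcal B(w)$ such that, along a subsequence,
$$w^+\to c\,\psi(w-A(b)),\qquad e/\mu\to H_3\|\psi(w-A(b))\|.$$

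**(c)** Let $\mathcal K$ be a compact set of leads, each with a unique largest entry. On $\mathcal K\times I^N\subset\Pi$, the return map $\mathcal P_\epsilon$ converges in $C^1$ to $(w,v)\mapsto(R(w),v^\circ\mathbf 1)$.

**(d)** Multiply both right-hand sides for neuron $i$ in (1) by $1+\mu\beta_i$, and use its own exit time in (5) and in $\Pi$. Then (c) holds, uniformly for bounded $\beta$, with $R$ replaced by a map $R_\beta$ that tends to $R$ in $C^1$ as $\beta\to0$. □

The proof is in Appendix B. Part (a) controls the roughly $\log(1/\epsilon)$ cycles needed to reach the scale of the reduced model, as the next lemma shows.

**Lemma 4 (Reaching the reduced scale).** For each $\eta\in(0,1/2]$ there is $c(\eta)>0$, depending only on $\eta$ and structural constants, with the following property. Let $c<c(\eta)$, let $\|\hat w\|=\Gamma/2$, and let $\mathcal O$ be a neighborhood of $(z^\circ,\dots,z^\circ)$. Then there is $r_0>0$ such that, for every small $\epsilon$, $\mathcal O$ contains a ball of radius $r_0$ whose trajectories all meet $\Pi$ with $\|w-\hat w\|\le\eta\Gamma$. □

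**Proof.** Let $n_0$ be the largest integer with $\mu c_\epsilon^{-n_0}\Gamma\le\delta$. Let $w^n$ be the leads after $n$ spikes, and put $\tilde w^n=c_\epsilon^{n_0-n}w^n$. Start with $\|\tilde w^0-\hat w\|\le\eta\Gamma/2$.

As long as $\|\tilde w^n\|\le\Gamma$, we have $\mu\|w^n\|\le\delta c_\epsilon^n$. Since $\Gamma=\kappa_0g^{-1/2}\ge1$, part (a) then gives, for $n<n_0$,
$$\|\tilde w^{n+1}-\tilde w^n\|\le\Gamma\Big(Cc_\epsilon^{(n_0-n)/2}+\frac{C_1}{c_\epsilon}\,\delta^{1/2}c_\epsilon^{n/2}\Big).$$
For small $c$, these bounds sum to at most $\Gamma\big(Cc^{1/2}+O(\delta^{1/2})\big)$. Choose $c(\eta)$, and then decrease $\delta$, so that the sum is at most $\eta\Gamma/2$. Induction gives $\|\tilde w^n-\hat w\|\le\eta\Gamma$ for all $n\le n_0$, and $\tilde w^{n_0}=w^{n_0}$.

The admissible values of $\mu w^0$ form a ball of radius at least $c_\epsilon\eta\delta/2$, contained in $\{\|\cdot\|\le\delta\}$. The coordinates $(T_-,v)$ are uniformly bi-Lipschitz. For small $\delta$, the corresponding states therefore contain a ball of fixed radius in $\mathcal O$. ∎

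### 6.2 Main theorems

**Theorem 3 (Sharp residual error).** Under Assumptions 1–5, there are structural constants $g^*,c^*,K_1,K_2>0$ with the following property. Let $g<g^*$ and $c<c^*$, and let $\mathcal O\subset\mathbb R^{2N}$ be a sufficiently small neighborhood of $(z^\circ,\dots,z^\circ)$. Then there are $r_0,\epsilon^*>0$ such that, for each $\epsilon<\epsilon^*$:

1. Every trajectory from $\mathcal O$ spikes synchronously forever, and
$$\limsup_{n\to\infty}e_n\le K_2\,\frac{\epsilon^{1-q}}{\sqrt g}.$$
2. There is a ball of radius $r_0$ in $\mathcal O$ from which every trajectory satisfies
$$\liminf_{n\to\infty}e_n\ge K_1\,\frac{\epsilon^{1-q}}{\sqrt g}.\qquad\square$$

**Proof.** Use $\|w\|^{1/2}\le1+\|w\|$ in Proposition 1(a). For small $c^*$ and $\delta$, this gives
$$\|w^+\|\le\tfrac12\|w\|+2cC_0g^{-1/2}.$$
So the condition $\mu\|w\|\le\delta$ persists, and eventually $\|w\|\le5cC_0g^{-1/2}\le\Gamma$. On the compact set $\|w\|\le\Gamma$, part (b) and Lemmas 2 and 3 give $e\le C\mu g^{-1/2}$ for small $\epsilon$. This proves item 1.

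Next consider the compact annulus
$$\mathcal A=\{w:\tfrac12c\kappa_1g^{-1/2}\le\|w\|\le\Gamma\}.$$
For small $c^*$, Theorem 1 places all successors of points of $\mathcal A$ in a compact subset of its interior. We claim that, for small $\epsilon$, $w\in\mathcal A$ implies
$$w^+\in\mathcal A,\qquad e\ge\tfrac12H_3\kappa_1\mu g^{-1/2}.$$
Otherwise there would be violations along a sequence $\epsilon\to0$ with convergent leads, contradicting part (b) and Theorem 1.

We have $H_3\asymp1$, and $\mathcal A$ contains $\{\Gamma/4\le\|w\|\le\Gamma\}$ when $c^*$ is small. Lemma 4 with $\eta=1/4$ provides a ball whose trajectories enter $\mathcal A$. ∎

The position of the ball may depend on $\epsilon$. No such lower bound can hold for all trajectories, since exact synchrony is invariant.

**Theorem 4 (Factorially many rhythms).** Under Assumptions 1–5, consider the complete graph with $g<g^*$ and $c<1/2$. There are $\epsilon^*,\beta^*,r_0>0$ such that, for each $\epsilon<\epsilon^*$:

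1. For each of the $(N-1)!$ cyclic orders of the neurons, (1) has an exponentially stable limit cycle with $N$ synchronous spikes per period, which the neurons lead in that order. These cycles are distinct.
2. If $c<c^*$, the basin of each of these cycles contains a ball of radius $r_0$.
3. Item 1 remains true if the vector field of neuron $i$ is multiplied by $1+\Delta_i$, for any constants with $|\Delta_i|\le\beta^*\epsilon^{1-q}$. □

**Proof.** Let $\mathcal W$ be a small closed ball around $w^*$ in the interior of $\mathcal C$. Let $\rho$ relabel both $w$ and $v$, and use the norm $\max\{\|w\|,|v|_\infty\}$. By Theorem 2 and Proposition 1(c), $\rho\mathcal P_\epsilon$ is a contraction of $\mathcal W\times I^N$ into its interior for small $\epsilon$.

The map $\mathcal P_\epsilon$ commutes with permutations, so $\mathcal P_\epsilon^N=(\rho\mathcal P_\epsilon)^N$. The fixed point of $\rho\mathcal P_\epsilon$ therefore lies on an exponentially stable limit cycle whose successive leaders are $1,2,\dots,N$. Permuting the neurons produces every cyclic order. Different cyclic orders give different sequences of leaders, and hence different cycles.

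For item 2, apply Lemma 4 with
$$\hat w=\frac{\Gamma}{2(N-1)}(N-1,\dots,1,0),\qquad\eta=\frac1{4N},$$
taking $c^*\le c(\eta)$. The set $\|w-\hat w\|\le\eta\Gamma$ is compact and interior to $\mathcal C$. By Theorem 2, its images under $Q$ stay in the interior of $\mathcal C$ and enter the interior of $\mathcal W$ after finitely many steps. By part (c), the same holds under $\rho\mathcal P_\epsilon$ for small $\epsilon$. Symmetry gives a ball in every other basin.

For item 3, the $N$th iterate of $(w,v)\mapsto(R(w),v^\circ\mathbf 1)$ contracts $\mathcal W\times I^N$ into its interior. This property is open in $C^1$. By part (d), it holds for the perturbed return map when $\beta=\Delta/\mu$ and $\epsilon$ are small. The same argument applies to the finitely many permuted copies of $\mathcal W$. ∎

**Remark 1.** Let $N\ge3$, and let the clock rates differ from $1$ by at most a small fixed $\Delta$. By item 3, uniqueness fails whenever $(\Delta/\beta^*)^{1/(1-q)}\le\epsilon<\epsilon^*$. Any uniqueness theorem for these heterogeneous networks must therefore have a threshold in $\epsilon$ of at most $(\Delta/\beta^*)^{1/(1-q)}$. □

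## 7 A counterexample

**Corollary 1.** For every $N\ge3$, $q\in(0,1)$ and sufficiently small $g$, there is a smooth network satisfying all hypotheses of Theorem 4 of Lee and Sepulchre (2022) that has at least $(N-1)!$ stable limit cycles of synchronous spiking for every small $\epsilon$. The volume of each basin stays bounded away from zero as $\epsilon\to0$. □

**Proof.** Take the complete graph and
$$f=3v-v^3-x,\quad x_\infty=3+7v,\quad\overline E=5,\quad M=\tfrac1{10},\quad\theta=-\tfrac12,\quad E=0,$$
with any smooth $S$ as in Assumption 2. The knees are at
$$v=\mp(1-m/3)^{1/2},\qquad x=5m\mp2(1-m/3)^{3/2}.$$
Thus $x_\infty(\underline v(m))<-2\le\underline x(m)$, $\underline x(M)<\overline x(0)$ and $\overline x(M)<3=x_\infty(0)$. The nullclines meet only once, because $x_\infty'=7>(x^m)'$. The box $[-31,31]\times[-4,4]$ is positively invariant for every $m\in[0,M]$.

Let $\bar\lambda(v)=e^{-1/v}$ for $v>0$, and $\bar\lambda(v)=0$ otherwise. For a smooth positive function $\tau_0$, put
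$$\frac1{\tau_\epsilon(v)}=\frac1{\tau_0(v)}+\epsilon^{-q}\,\bar\lambda\Big(v+\frac2{q|\log\epsilon|}\Big).$$
Then $\bar\tau=\tau_0$ for $v<0$. The shift gives $\tau_\epsilon(0)\sim\epsilon^{q/2}$, which meets their time-scale assumption at the threshold itself. Assumptions 1–5 above and their Assumptions E1–E3, S1–S2 and G1 now hold.

Their remaining hypotheses concern the slow flow. Let $h(x)$ be the speed on the uncoupled lower branch, let $\mathsf t(x)=\int_{\underline x}^xdx'/h(x')$, and put $g_0=g/(N-1)$. Their monotonicity in the mean reads
$$
\hat c:=\overline r\,\max_{[\underline x(0),\underline x(M)]}\frac h{\overline H}\ \max_{[\overline x(0),\overline x(M)]}\frac{\overline H}h<1,\tag{6}
$$
where the constant $\overline r$ and the positive function $\overline H$ do not depend on $\tau_0$. Their sufficient compression condition, with $r_i=1/2$, reads
$$
\begin{aligned}
\mathsf t(\overline x(g))-\mathsf t(\overline x(0))&<\mathsf t(\underline x(g_0/2)),\\
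2(N-1)\big[\mathsf t(\overline x(g))-\mathsf t(\underline x(g_0))\big]&<(1-\hat c)\big[\mathsf t(\underline x(g_0))-\mathsf t(\underline x(g_0/2))\big].
\end{aligned}\tag{7}
$$
Their spanning-tree condition follows from the first line of (7), using the star rooted at each neuron.

Take $\tau_0=1+\Lambda_1\chi_1+\Lambda_2\chi_2$, where $\chi_1,\chi_2$ are smooth nondecreasing functions of $v$ with values in $[0,1]$. Along the lower branch, require:

- $\chi_1=1$ for $x\le\underline x(M)$, and $\chi_1=0$ for $x\ge\overline x(0)$;
- $\chi_2=1$ for $x\le\underline x(3g_0/4)$, and $\chi_2=0$ for $x\ge\underline x(g_0)$.

The constants $g^*$ and $c^*$ do not depend on these choices. Fix $g<g^*$, and choose $\Lambda_1$ so large that $\hat c\le1/2$ and $c<\min\{c^*,1/2\}$ for all $\Lambda_2\ge0$. The left sides of (7) do not depend on $\Lambda_2$, while the right sides tend to infinity with it. So (6) and (7) hold for large $\Lambda_2$, and Theorem 4 above applies. ∎

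## 8 Conclusion

For identical neurons under Assumptions 1–5, with weak coupling and strong compression, the contraction of the singular limit holds down to errors of order $\epsilon^{1-q}/\sqrt g$, and this order is optimal. On the complete graph, the residual error stores a firing order, and the single synchronous state of the limit gives rise to at least $(N-1)!$ stable rhythms. Our results do not cover the two-time-scale case $q=0$ or networks that grow as $\epsilon\to0$. They also leave open uniqueness as $\epsilon\to0$ for a fixed heterogeneous network with a single leader.

## Appendix A. Passage of one neuron through a knee

The following estimates are of classical type (Mishchenko & Rozov, 1980; Krupa & Szmolyan, 2001). We prove them in the form needed. Consider
$$\dot\xi=k(\xi,y),\qquad\nu\dot y=B(\xi,y)\,\zeta,\qquad\zeta:=\xi+\omega(y),$$
on a compact rectangle around the origin with upper edge $y=y_e>0$. Assume that $k$ and $B$ are positive and $C^1$, that $\omega(0)=0$, and that $\omega'(y)/y$ lies between two positive constants. For $\xi\le0$, let $y_*(\xi)\le0$ be the attracting root of $\zeta=0$, assumed to lie in the rectangle.

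Let $z=(\xi_0,y_0)$ range over a compact subset of $\{\xi<0,\ y<0\}$. Let $T(z)$ be the time needed to reach $y=y_e$, and let $Z(z,\sigma)=(\xi,y)$ be the state at time $T(z)-\sigma$. Fix a small $t_0>0$. In this appendix, constants depend only on these sets, on $t_0$, on the bounds for $\omega'(y)/y$, and on $C^1$ bounds for $k^{\pm1}$ and $B^{\pm1}$.

**Lemma 5 (Knee estimates).** For small $\nu$ and $0\le\sigma\le T(z)-t_0$:

- **(F1)** $|\xi|\le C(\sigma+\nu^{2/3})$, $\;-C(\sigma^{1/2}+\nu^{1/3})\le y\le C\nu/\sigma$, and $\sigma|\dot y|\le C(\sigma^{1/2}+\nu/\sigma)$.
- **(F2)** $|\partial_zZ|\le e^{-\kappa/\nu}$.
- **(F3)** $|\partial_{y_0}T|\le C\nu$ and $|\partial_{\xi_0}T+1/k(z)|\le C|y_0-y_*(\xi_0)|$.
- **(F4)** With $\xi_e$ the exit value of $\xi$, we have $|\xi_e-\xi-k(0,0)\sigma|\le C\big(\sigma^{3/2}+(\nu\sigma)^{1/2}\big)$. □

**Proof.** We have $\dot\zeta=k+\omega'B\zeta/\nu$, so $\zeta$ crosses zero only upward. While $\zeta<0$, we have $y\le y_0$ and $\dot\zeta\ge\kappa(1+|\zeta|/\nu)$. Hence $\zeta>0$ after a time $C\nu|\log\nu|$. In particular, $y$ changes direction at most once.

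While $\xi<0$, we have $y\le\max\{y_0,y_*(\xi)\}$, so
$$\omega'(y)\le-\kappa|\xi|^{1/2}.\tag{8}$$
Since $|\xi|$ decreases, Gronwall's inequality gives $0<\zeta\le C\nu|\xi|^{-1/2}$ for $t\ge t_0$ and $\xi<0$.

*(F1).* For $\xi\le-\nu^{2/3}$, the last bound gives $|y|\le C|\xi|^{1/2}$ and $\dot y\le C|\xi|^{-1/2}$. Afterwards $y\ge-C\nu^{1/3}$, because $y$ increases.

Once $\xi\ge\nu^{2/3}$, we have $\nu\dot y\ge\kappa(\nu^{2/3}+y^2)$, which forces an exit within time $C\nu^{2/3}$. Thus $0\le\xi_e\le C\nu^{2/3}$. If $y>0$, then $\xi\ge0$ and $\nu\dot y\ge\kappa y^2$, so $\sigma\le C\nu/y$. This proves the bounds on $\xi$ and $y$.

If $\xi\le-\nu^{2/3}$, then $\sigma\le C|\xi|$, so $\sigma\dot y\le C\sigma^{1/2}$. Otherwise $\sigma\le C\nu^{2/3}$ and $|\xi|+y^2\le C(\nu/\sigma)^2$, so $\sigma\dot y\le C\nu/\sigma$.

*(F4).* By (F1) and the boundedness of $y$, we have $|k(Z)-k(0,0)|\le C\big(\sigma^{1/2}+(\nu/\sigma)^{1/2}\big)$. Integrate in $\sigma$.

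*(F2) and (F3).* Regard $y$ as a function of $\xi$. Then $Y=\partial y(\xi)/\partial y_0$ satisfies
$$\log Y=\frac1\nu\int_{\xi_0}^\xi\Big[\frac Bk\,\omega'+\zeta\,\partial_y\frac Bk\Big]d\xi' .$$
The second term contributes at most $C\int|\dot y|\,dt\le C$. The first is controlled by (8) for $\xi<0$, and contributes at most $C\nu^{-1/3}$ for $\xi\ge0$. Hence $Y\le Ce^{-\kappa(\xi-\xi_0)/\nu}$ up to the exit.

Now differentiate the relations
$$y(\xi_e)=y_e,\qquad T=\int_{\xi_0}^{\xi_e}\frac{d\xi'}k,\qquad\sigma=\int_\xi^{\xi_e}\frac{d\xi'}k$$
with respect to $y_0$. At the exit, $dy/d\xi\ge\kappa/\nu$. Also $\xi-\xi_0\ge\kappa t_0$. It follows that $|\partial_{y_0}T|\le C\nu$ and that $\partial_{y_0}Z$ is exponentially small.

Finally, $Z(\cdot,\sigma)$ is constant along the flow and $T$ decreases at unit rate, so
$$k\,\partial_{\xi_0}Z+\frac{B\zeta}\nu\,\partial_{y_0}Z=0,\qquad k\,\partial_{\xi_0}T+\frac{B\zeta}\nu\,\partial_{y_0}T=-1 .$$
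These identities give the derivatives in $\xi_0$. ∎

## Appendix B. Proof of Proposition 1

The neurons are exactly decoupled when all voltages are below $\theta_-$, and also when all are above $\theta_+$. Lemma 5 applies to both phases:

- *Lower phase:* time $t$, $\nu=\epsilon$, $(\xi,y)=(\underline x-x,\ v-\underline v)$ and $k=h_\epsilon$. The exit is at $\theta_-$, after time $T_-$.
- *Upper phase:* time $t/\epsilon^q$, $\nu=\mu$, $(\xi,y)=(x-\overline x,\ \overline v-v)$ and $k=p_\epsilon$. The exit is at $\theta_+$, after time $T_+$. For small $\epsilon$, the constants here are structural.

Below, $h_1,H_2,H_3,h_4$ are evaluated at the current $\epsilon$, except in limits. Let $x_-=\underline x+O(\epsilon^{2/3})$ be the exit value of $x$ from $z^\circ$. Let $x_+=\overline x+O(\mu^{2/3})$ be the exit value from $P_2$.

Integrating (F3), first along the horizontal line through the corner and then vertically, gives
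$$
\begin{aligned}
T_+(x,v)&=\text{const}-\frac{x-x_-}{H_2}\,(1+O(d))+O(\mu|v-v^{\rm up}|)&&\text{near }P_2,\\
T_-(x,v)&=\text{const}+\frac{x-x_+}{h_4}\,(1+O(d))+O(\epsilon)&&\text{near }P_4.
\end{aligned}\tag{9}
$$
Here $d$ bounds the horizontal distances of $x$ and of $x_\mp$ from the corner. Both formulas hold on boxes of structural size, and the constants in the first are structural.

### B.1 Existence of the return and part (a)

Put $D=\|w\|$ and $u_i=\max w-w_i$. Let $\mathcal E$ denote any quantity bounded by $C(g^{-1/2}+D^{1/2})+O(\mu^{1/2}D^{3/2})$.

*Left knee.* When the first neuron reaches $\theta_-$, neuron $i$ has remaining time $\sigma_i=\mu H_2u_i/h_1$. By (F2) and (F4),
$$\frac{x_i-x_-}\mu=H_2u_i+O\big(\mu^{1/2}D^{3/2}+\epsilon^{q/2}D^{1/2}\big)+o(1).\tag{10}$$
By (F1), the voltage vector is within $O(\delta^{1/2})+o(1)$ of $\mathcal B$.

*Upward jump.* In the time $s$, the network reads $x_i'=\mu p_\epsilon(x_i,v_i)$, $v_i'=f^{G_i}(x_i,v_i)$. The set $\mathcal B$ is compact. For small $\delta$ and $\epsilon$, continuous dependence and Lemma 1 therefore bring all neurons into the box around $P_2$ by a time $s_1\le Cg^{-1/2}$. This is a synchronous spike, during whose onset each $x_i$ changes by at most $C\mu g^{-1/2}$.

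Define $\ell_i=T_+(z_i)/\mu$. Modulo constants, $\ell$ stays fixed throughout the upper phase. In (9) we have $d=O(\mu D+\mu^{2/3})$, and
$$(\mu D+\mu^{2/3})(D+1)=O(\mu^{1/2}D^{3/2})+o(1)$$
because $\mu D\le\delta$. Hence $\ell=w+\mathcal E$. For small $\delta$, this also gives $\|\ell\|\le C(D+g^{-1/2})$.

*Right knee.* Normalize $\min\ell=0$. When the first neuron reaches $\theta_+$, (F2) and (F4) with $\sigma_i=\mu\ell_i$ give
$$(x_i-x_+)/\mu=-H_3\ell_i+\mathcal E .$$
By (F1), the voltages are close to the set of initial conditions of downward jumps.

*Downward jump.* As before, all neurons enter the box around $P_4$, and each $x_i$ changes by at most $C\mu g^{-1/2}$. By (5) and (9),
$$w^+=c_\epsilon(\ell+\mathcal E)=c_\epsilon(w+\mathcal E).$$
This is (a).

The neurons now follow the lower branch at distance $O(\epsilon)$, and the spread of their remaining times is $O(\delta)+o(1)$. So they all lie in $U$ when the mean remaining time equals $T_-(z^\circ)$. This is the return to $\Pi$.

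### B.2 Part (b)

Now $D$ is bounded. At the start of the upward jump, (10) gives $X_i:=(x_i-x_-)/\mu\to H_2u_i$. Along a subsequence, the voltages converge to some $b\in\mathcal B$. If the limiting $u_i$ is positive, then $\sigma_i$ is of order $\mu\gg\epsilon$, and (F1) gives $b_i=\underline v$. Thus $b\in\mathcal B(w)$.

In the variables $(X,v)$, the vector field converges in $C^1$ on bounded sets to (2) together with $X_i'=p(\underline x,V_i)$. For any large fixed $s_1$, it follows that
$$X_i(s_1)/H_2\to u_i+s_1+A_i(b)+O(e^{-\kappa s_1}).$$
By (9), $\ell=w-A(b)+O(e^{-\kappa s_1})+o(1)$ modulo constants. The left side does not depend on $s_1$, so
$$\ell\to w-A(b).\tag{11}$$

For the downward jump, fix $L>\sup\|\ell\|$. Restart the clock when neuron $1$ has remaining time $\mu L$, so that $\ell_1=L$ and $0<\ell_i<2L$. Put $X_i=(x_i-x_+)/\mu$.

The state of neuron $i$ is obtained by running the upper planar system backward from its exit point for the bounded $s$-time $\ell_i$. By (F2), that exit point is exponentially close to $(x_+,\theta_+)$. Hence
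$$v_i(0)=\gamma(-\ell_i)+o(1),\qquad X_i(0)=-H_3\int_{-\ell_i}^0\varphi(\gamma(s))\,ds+o(1).\tag{12}$$
The limiting equation for $X_i$ is $X_i'=H_3\varphi(V_i)$, and its right side vanishes below $E$. At the end of the spike, and at any later fixed time $s_1$, we therefore have
$$X_i=H_3\Big[\int_0^\infty\varphi(\gamma(s))\,ds-\psi_i(\ell)\Big]+o(1).\tag{13}$$
This gives the limit of $e/\mu$. Since $\epsilon/\mu\to0$, (5) and (9) give $w^+=c\,\psi(\ell)+o(1)$. Together with (11), this proves (b).

### B.3 Part (c)

Uniform convergence of $w^+$ follows from (b), so it remains to treat derivatives and $v^+$. Locally the leader $j$ is fixed, and $u_i=w_j-w_i$ is bounded away from zero for $i\ne j$.

At the start of the upward jump, neuron $i$ is at $Z(z_i,\sigma_i)$. Its dependence on $z_i$ is exponentially small by (F2). The leader has $\sigma_j=0$. For $i\ne j$, (F1) gives
$$
\frac{\partial X_i}{\partial u_i}=H_2\,\frac{h_\epsilon(Z)}{h_1}\to H_2,\qquad
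\Big|\frac{\partial v_i}{\partial u_i}\Big|=\frac{\sigma_i|\dot y|}{u_i}=O(\mu^{1/2}+\epsilon^q)\to0 .
$$
So these initial data converge to $(H_2u,b)$ in $C^1$.

Write $\mathrm d$ for the differential in the coordinates of $\Pi$. At any fixed time $s_1$, the $C^1$ convergence of the vector field gives $\mathrm dX_i\to H_2\,\mathrm du_i$ and $\mathrm dv_i\to0$. By (F3),
$$\mathrm d\ell_i=\partial_xT_+\,\mathrm dX_i+\mu^{-1}\partial_vT_+\,\mathrm dv_i=-\mathrm du_i+O(e^{-\kappa s_1})+o(1).$$
Letting $s_1\to\infty$ shows that (11) holds in $C^1$.

The exit points of the upper phase have exponentially small derivatives by (F2). The flows used in (12) and (13) converge in $C^1$ over bounded times. Hence (12) and (13), the latter at a fixed time $s_1$, hold in $C^1$. Moreover,
$$\mathrm dw_i^+=-\frac{h_1}{H_2}\big(\partial_xT_-\,\mathrm dX_i+\mu^{-1}\partial_vT_-\,\mathrm dv_i\big),$$
where $\partial_xT_-=1/h_4+O(e^{-\kappa s_1})+o(1)$ and $\mu^{-1}\partial_vT_-=O(\epsilon^q)$. Letting $\epsilon\to0$ and then $s_1\to\infty$ gives $w^+\to R(w)$ in $C^1$.

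Finally, let $z_i$ now be the landing point near $P_4$. Then $v_i^+$ is the voltage of $Z(z_i,\sigma_i^+)$, where $\sigma_i^+-T_-(z^\circ)=O(\mu)$ in $C^1$. By (F1)–(F3), $v_i^+\to v^\circ$ in $C^1$.

### B.4 Part (d)

The factor $1+\mu\beta_i$ leaves the planar orbits unchanged and divides their exit times by $1+\mu\beta_i$. The state with remaining time $\sigma$ becomes $Z(z,(1+\mu\beta_i)\sigma)$. This does not change the limiting data at either knee. The jump equations change by $O(\mu)$ in $C^1$.

The only new limiting terms therefore come from
$$\frac{T_\pm}{\mu(1+\mu\beta_i)}=\frac{T_\pm}\mu-\beta_iT_\pm^0+o(1),$$
which holds in $C^1$ at the landing points. Here $T^0_\pm$ are the singular travel times along the two branches. The arguments of B.2 and B.3 then give (c) with
$$R_\beta(w)=c\,\psi\big(w-A(b)-T_+^0\beta\big)+\frac{h_1}{H_2}\,T_-^0\beta .$$
Since $\psi$ is $C^1$, $R_\beta\to R$ in $C^1$ on $\mathcal K$ as $\beta\to0$. ∎
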